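# A closed form bound on the failure probability of (ε, δ)-differential privacy with one additional output, tight for every ε > 0

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter δ in (ε, δ)-differential privacy is often described as the probability that the privacy loss exceeds ε. For a given mechanism this is false, and the standard repair increases ε. We show that a mechanism with densities can instead be repaired by releasing one more number. The extended mechanism remains $(\epsilon,\delta+\eta)$-differentially private, for arbitrary $\eta>0$. For each pair of neighboring databases, its loss exceeds the same $\epsilon>0$ with probability at most
$$\frac{\delta}{1-e^{-a\epsilon}}+\eta .$$
Here $a=2$ if neighbors differ by an added record and $a=1$ if they differ by a replaced record. For no ε can either factor be lowered uniformly in δ.

For a real-valued query with everywhere positive, even and log-concave noise, the factor is 1 provided the loss at the mode is at most ε. For a threshold $t\ge\epsilon$, the best factor valid for all neighbor relations has order $1+1/(t\log(2t/\epsilon))$.

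## 1 Introduction

Differential privacy limits how far an observed output can move the odds between two databases that differ in one individual. Let $\mathcal N$ be a symmetric set of ordered pairs of databases, called neighbors. Two choices are standard. Under *addition*, databases are finite multisets, and one neighbor is the other plus a record. Under *replacement*, databases are tuples of fixed length, and neighbors differ in one position.

**Definition 1** ([5, 6]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(M(d)\in S)\le e^\epsilon\Pr(M(d')\in S)+\delta$$
for all measurable $S$ and all $(d,d')\in\mathcal N$.

We assume throughout that the $M(d)$ have densities $p_d$ with respect to a common σ-finite measure. This is automatic for countably many databases. The *privacy loss* of $(d,d')$ is $L=\log(p_d(Y)/p_{d'}(Y))$, where $Y\sim M(d)$. A familiar sufficient condition for Definition 1 is
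$$\Pr(L>\epsilon)\le\delta\quad\text{for all }(d,d')\in\mathcal N. \tag{1}$$

Vinterbo [20], building on Le Ny and Pappas [14], uses (1) to obtain a condition for even log-concave noise and a closed form Gaussian scale for all $\epsilon>0$. That paper also associates δ with failure of ε-differential privacy. Condition (1), a form of probabilistic differential privacy [15], makes this reading literal. It also underlies recent Bayesian accounts of disclosure risk [3, 11].

However, (1) is not necessary. The exact conditions for Gaussian noise [2] and for even log-concave scalar noise [21, Lemma 1] can allow less noise, and (1) is not preserved by post-processing [13, 17]. The standard converse [10, 22] gives up the threshold. In one-sided form, it says that Definition 1 implies
$$\Pr(L>t)\le\frac{\delta}{1-e^{\epsilon-t}}\qquad\text{for }t>\epsilon. \tag{2}$$
This is vacuous as $t$ approaches ε.

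If discarding output can destroy (1), then adding output might restore it. We ask how far this goes. Equivalently, we ask how much of $(\epsilon,\delta)$-differential privacy can be proved from (1) followed by post-processing.

For a single pair of databases the answer is everything, by the representation of Kairouz, Oh and Viswanath [8]. That representation depends on the pair. A mechanism knows only its own input, so its additional output must serve all pairs at once.

### 1.1 Main contributions

1. **Log-concave noise.** Consider a real-valued query with everywhere positive, even and log-concave noise whose loss at the mode is at most ε. Publishing a data-independent bound on the noise makes (1) hold with the exact δ (Theorem 1). This covers Gaussian noise with $\sigma\ge\Delta/\sqrt{2\epsilon}$, where Δ is the sensitivity.

2. **All mechanisms with densities.** One additional output gives (1) with δ multiplied by $1/(1-e^{-2\epsilon})$ under addition, and by $1/(1-e^{-\epsilon})$ under any relation, up to an arbitrarily small additive term (Theorem 2). These factors are optimal for addition and replacement, respectively (Theorem 3).

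3. **Higher thresholds.** For $t\ge\epsilon>0$, we determine up to constants the best factor valid for all relations (Theorem 4). Even for the two standard relations, no constant $C$ allows threshold $C\epsilon$ with probability $C\delta$ in all privacy regimes (Theorem 5).

The additional output in item 2 is the auxiliary variable of slice sampling [18], with a staircase distribution in place of the uniform one. Staircases are known to be extremal for pure privacy [7, 9]. For one pair of databases, our construction has the effect of the loss discretization of Doroshenko et al. [4]. We realize it by a single mechanism for all pairs. Kifer et al. [12] take the opposite route and strengthen (1) by requiring it after every post-processing.

## 2 Some further preliminaries

Let
$$\delta_\epsilon(M)=\sup_{\mathcal N}\operatorname E(1-e^{\epsilon-L})_+,\qquad \tau_t(M)=\sup_{\mathcal N}\Pr(L>t).$$
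The first is the smallest δ for which Definition 1 holds. Markov's inequality applied to it gives (2).

**Definition 2.** A *refinement* of $M$ is a mechanism $M^*$ that returns a pair $(Y,U)$ with $Y\sim M(d)$. The *failure probability* of $M$ at threshold $t$ is
$$\tau_t^*(M)=\inf\{\tau_t(M^*):M^*\text{ is a refinement of }M\}.$$

Any mechanism that can be post-processed into $M$ yields a refinement, since appending the post-processed value changes no likelihood ratio. Post-processing cannot increase $\delta_t$, so
$$\delta_t(M)\le\tau^*_t(M)\le\tau_t(M). \tag{3}$$

For $t\ge\epsilon>0$, let $\kappa_{\rm add}(\epsilon,t)$ be the supremum of $\tau^*_t(M)/\delta$ over all $\delta>0$, all record sets, and all $(\epsilon,\delta)$-differentially private $M$ under addition. Define $\kappa_{\rm rep}$ likewise for replacement, and $\kappa_{\rm all}$ for arbitrary relations. Each is at least 1, by (3) applied to a mechanism that reveals its input with probability δ.

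**Lemma 1.** Let $k$ be a probability density on $(0,\infty)$, with $k(\infty)=0$, and let $c_d>0$. Draw $Y\sim M(d)$ and $V\sim k$ independently, and put $U=c_dp_d(Y)V$. The privacy loss of $(Y,U)$ is
$$L^*=-s+\log\frac{k(V)}{k(Ve^{L+s})},\qquad s=\log\frac{c_d}{c_{d'}}.$$

*Proof.* The density of $(Y,U)$ is $c_d^{-1}k\big(u/(c_dp_d(y))\big)$. Take the ratio for $d$ and $d'$ at $(Y,U)$. ∎

## 3 The closed form bound

We begin with the noise considered in [20].

**Theorem 1 (log-concave noise).** Let $X$ have density $f=e^{-\psi}$, where $\psi:\mathbb R\to\mathbb R$ is even and convex. Let $q$ be real-valued with $|q(d)-q(d')|\le\Delta$ on $\mathcal N$. Suppose that $\epsilon>0$ and $\psi(\Delta)-\psi(0)\le\epsilon$, and put
$$\delta=\int\big(f(x)-e^\epsilon f(x+\Delta)\big)_+\,dx.$$
There is a random $R\in[0,\infty]$, drawn jointly with $X$ without using the database, such that $|X|\le R$ and the following holds. The privacy loss of $(q(d)+X,R)$ is either in $[-\epsilon,\epsilon]$ or equal to $+\infty$, and the latter has probability at most δ.

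In particular, if the sensitivity Δ is attained, the mechanism $q(d)+X$ has $\tau^*_\epsilon=\delta_\epsilon=\delta$.

*Proof.* Rescale so that $\Delta=1$. The function $\psi(x+1)-\psi(x)$ is continuous and non-decreasing. Let $x^*\ge0$ be the supremum of the points where it is at most ε. If $x^*=\infty$, take $R=\infty$.

Otherwise $f(x^*+1)=e^{-\epsilon}f(x^*)$. We can therefore define a continuous even function $g$ by
$$g=f\ \text{ on }[0,x^*+1],\qquad g(x+1)=e^{-\epsilon}g(x)\ \text{ for }x\ge x^*.$$
On $[0,\infty)$ it is non-increasing and satisfies $g(x)\le e^\epsilon g(x+1)$. Hence
$$e^{-\epsilon}\le g(x)/g(x+v)\le e^\epsilon\qquad\text{for all }x\text{ and }|v|\le1.$$

Let $h=f/g$. It equals 1 on $[0,x^*+1]$. On $[x^*+i,x^*+i+1]$ we have $\log h(x)=i\epsilon-\psi(x)+\psi(x-i)$, which is non-increasing by convexity. Thus there is a probability measure λ on $[0,\infty]$ with $\lambda([r,\infty])=h(r)$.

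Give $(X,R)$ the density $g(x)\mathbf 1\{|x|\le r\}$ with respect to $dx\,\lambda(dr)$. Its first marginal is $gh=f$.

Let $v=q(d)-q(d')$. By symmetry, assume $v\in[0,1]$. The loss is in $[-\epsilon,\epsilon]$ unless $|X+v|>R$, in which case it is infinite. This event has probability
$$\int g(x)\big(h(x)-h(x+v)\big)_+dx.$$
A positive integrand requires $|x+v|>|x|$, and hence $x+v>0$. The integral is therefore largest at $v=1$. For $v=1$, the integrand vanishes when $x<x^*$ and equals $(f(x)-e^\epsilon f(x+1))_+$ when $x\ge x^*$. Its integral is δ. The last claim follows from (3). ∎

**Corollary 1.** Let Φ be the standard Gaussian distribution function. For a real-valued query of sensitivity Δ and $\sigma\ge\Delta/\sqrt{2\epsilon}$, the Gaussian Mechanism with $R$ published satisfies (1) whenever
$$\Phi\Big(\frac{\Delta}{2\sigma}-\frac{\epsilon\sigma}{\Delta}\Big)-e^\epsilon\,\Phi\Big(-\frac{\Delta}{2\sigma}-\frac{\epsilon\sigma}{\Delta}\Big)\le\delta. \tag{4}$$

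*Proof.* Here $\psi(\Delta)-\psi(0)=\Delta^2/(2\sigma^2)$, and the integral in Theorem 1 is the left side of (4). ∎

**Remark 1.** Condition (4) is the exact condition of Balle and Wang [2]. Without $R$, the probability in (1) is the first term of (4) alone. For fixed ε, the ratio of the two terms tends to 1 as $\sigma\to\infty$, by the usual Gaussian tail asymptotics. Publishing $R$ therefore lowers the probability in (1) by an unbounded factor.

We now drop all assumptions on the query and on the form of the mechanism.

**Theorem 2 (general mechanisms).** Let $M$ be $(\epsilon,\delta)$-differentially private with $\epsilon>0$. Put $a=2$ under addition and $a=1$ for any other relation. For every $\eta>0$, there is a refinement $M^*$ with one additional real output such that
$$\delta_\epsilon(M^*)\le\delta+\eta\qquad\text{and}\qquad\tau_\epsilon(M^*)\le\frac{\delta}{1-e^{-a\epsilon}}+\eta.$$

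*Proof.* Let $h=a\epsilon$ and $\theta=e^{-h}$, and fix an integer $N\ge2$. Call $(0,1]$ step 0, and call $(e^{(i-1)h},e^{ih}]$ step $i$ for $1\le i\le N$. Let $k=\theta^i/Z$ on step $i$ and $k=0$ elsewhere, where $Z=1+N(1-\theta)$.

Apply Lemma 1 with $c_d=1$ if $a=1$, and with $c_d=e^{\epsilon(|d|\bmod2)}$ if $a=2$. Neighbors under addition have sizes of opposite parity. Hence $(h,s)$ is one of
$$(\epsilon,0),\qquad(2\epsilon,\epsilon),\qquad(2\epsilon,-\epsilon).$$
In all three cases, $L^*\in(\epsilon+h\mathbb Z)\cup\{\infty\}$.

Condition on $Y$ and write $x=e^{\epsilon-L}$. Suppose $V$ is in step $i$, where $1\le i<N$, and let $1\le m\le N-i$. The event $L^*\ge\epsilon+mh$ means $Ve^{L+s}>e^{(i+m)h}$ in the first two cases, and $Ve^{L+s}>e^{(i+m-1)h}$ in the third. In each case this is $V>xe^{(i+m-1)h}$. Thus
$$\Pr(V\text{ in step }i,\ L^*\ge\epsilon+mh\mid Y)=\frac{\big(1-\max\{\theta,x\theta^{1-m}\}\big)_+}{Z}. \tag{5}$$

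Steps 0 and $N$ together have probability at most $2/Z$. Taking $m=1$ in (5) and using $\operatorname E(1-x)_+\le\delta$ gives
$$\Pr(L^*>\epsilon)\le\frac{N\delta+2}{Z}\le\frac{\delta}{1-\theta}+\frac2Z.$$

For the bound on $\delta_\epsilon(M^*)$, use
$$(1-e^{\epsilon-L^*})_+=(1-\theta)\sum_{m\ge1}\theta^{m-1}\mathbf 1\{L^*\ge\epsilon+mh\}.$$
By (5), the terms with $m\le N-i$ on step $i$ contribute at most
$$\frac{1-\theta}{Z}\sum_{m\ge1}\big(\theta^{m-1}-\max\{\theta^m,x\}\big)_+=\frac{1-\theta}{Z}(1-x)_+.$$
The remaining terms contribute at most $(1-\theta)\theta^{N-i}/Z$. Summing over $i$, adding the two end steps, and averaging over $Y$ gives $\delta_\epsilon(M^*)\le\delta+3/Z$. Choose $N$ so that $3/Z\le\eta$. ∎

**Remark 2.** Lemma 1 with $c_d=1$ and uniform $V$ gives a loss that is 0 or ∞. The probability of ∞ is the total variation distance between $M(d)$ and $M(d')$. Consequently $\tau^*_0=\delta_0$.

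Applying Definition 1 to a set and its complement bounds that distance by $\delta+\epsilon/2$. Combining this with Theorem 2 and $1/(1-e^{-\epsilon})\le1+1/\epsilon$ gives
$$\tau^*_\epsilon(M)\le\delta+\sqrt{\delta/2}\qquad\text{for all }\epsilon\ge0.$$

**Remark 3.** For any mechanism, $\Pr(L<-\epsilon)\le e^{-\epsilon}\tau_\epsilon$, by applying the tail bound to the reversed pair. After observing $M^*$, the odds between two given neighbors have therefore changed by a factor in $[e^{-\epsilon},e^\epsilon]$, except with probability at most $(1+e^{-\epsilon})\tau_\epsilon(M^*)$.

## 4 Showing that the bound is tight

The obstruction is a pair of neighbors that is also joined by a short detour. Unless the detour fails, the loss on the pair cannot be much larger than ε. Such small excesses must be frequent in order to account for δ. If many pairs share the same detour edges, those edges cannot fail on behalf of all of them.

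Each lower bound below involves finitely many databases. Write $r_d$ for the densities of an arbitrary refinement on these databases. At threshold $t$, define
$$F_{d,d'}=r_d\,\mathbf 1\{r_d>e^tr_{d'}\}.$$
For neighbors, $\int F_{d,d'}\le\tau$, where τ denotes the refinement's $\tau_t$. In this section, $t=\epsilon$.

**Lemma 2.** For databases $d_0,\dots,d_s$ with $s\ge2$, pointwise,
$$r_{d_0}-e^\epsilon r_{d_s}\le\big(1-e^{-(s-1)\epsilon}\big)F_{d_0,d_s}+e^{(s-1)\epsilon}\sum_{i=0}^{s-1}F_{d_i,d_{i+1}}.$$

*Proof.* We may assume the left side is positive, so that $F_{d_0,d_s}=r_{d_0}$. If the sum vanishes, then $r_{d_s}\ge e^{-s\epsilon}r_{d_0}$ and the first term suffices. Otherwise, the first non-zero summand is at least $e^{-(s-1)\epsilon}r_{d_0}$ and the second term suffices. ∎

**Theorem 3 (tightness).** For every $\epsilon>0$,
$$\kappa_{\rm add}(\epsilon,\epsilon)=\frac1{1-e^{-2\epsilon}},\qquad\kappa_{\rm rep}(\epsilon,\epsilon)=\kappa_{\rm all}(\epsilon,\epsilon)=\frac1{1-e^{-\epsilon}}.$$
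Moreover, let $M_\sigma$ add independent $N(0,\sigma^2)$ noise to a histogram with $n\ge3$ bins. Under replacement,
$$\liminf_{\sigma\to\infty}\frac{\tau^*_\epsilon(M_\sigma)}{\delta_\epsilon(M_\sigma)}\ge\frac{1}{1-e^{-\epsilon}+2e^\epsilon/(n-2)}. \tag{6}$$

*Proof.* The upper bounds follow from Theorem 2.

*Addition.* Take $n=k^2$ possible records, with $k\ge2$. Let $B$ consist of the pairs $(S,S\setminus\{c\})$ where $S\subseteq\{1,\dots,n\}$, $|S|=k$, and $c\in S$ differs from $b=\max S$. Give each pair the detour
$$S\to S\setminus\{b\}\to S\setminus\{b,c\}\to S\setminus\{c\}.$$
Let $E$ be the set of directed edges used by the detours. Then
$$|B|=(k-1)\binom nk,\qquad|E|\le\binom nk+2(k-1)\binom n{k-1}.$$
Thus $|E|/|B|\to0$ as $k\to\infty$. Sparse systems of three-edge detours in hypercubes are familiar from [19].

Define a mechanism with an output $y_\beta$ for each $\beta=(u,v)\in B$. For a small $m>0$, let
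$$p_d(y_\beta)=\begin{cases}m,&d=u,\\ me^{-3\epsilon},&d=v,\\ me^{-\epsilon},&d\ne v\text{ and }|d|\equiv|v|\pmod2,\\ me^{-2\epsilon},&d\ne u\text{ and }|d|\equiv|u|\pmod2.\end{cases}$$
The remaining probability goes to one further output. Choose $m$ so that this remainder is always at least $e^{-\epsilon}$.

At $y_\beta$, the only ordered pair of neighbors with ratio above $e^\epsilon$ is β. The mechanism therefore has $\delta_\epsilon=\delta:=m(1-e^{-2\epsilon})$.

Integrate Lemma 2 with $s=3$ over $\{Y=y_\beta\}$ and sum over β. These events are disjoint, so each edge of $E$ contributes at most τ in total. We obtain
$$|B|\delta\le(1-e^{-2\epsilon})|B|\tau+e^{2\epsilon}|E|\tau.$$
Letting $k\to\infty$ proves the lower bound for addition.

*Replacement.* Fix all records but one. After subtracting their histogram and dividing by σ, record value $u$ gives $Y=\mu e_u+Z$. Here $\mu=1/\sigma$ and $Z$ is standard Gaussian in $\mathbb R^n$.

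The loss of $(u,v)$ is $\mu(Y_u-Y_v)$. With $A_{uv}=\{Y_u-Y_v>\epsilon/\mu\}$, we have
$$\delta:=\delta_\epsilon(M_\sigma)=\int_{A_{uv}}(r_u-e^\epsilon r_v).$$
Put $z=\epsilon/\mu-\mu$, which tends to infinity. Since $Z_u-Z_v$ has variance 2,
$$\delta\ge(1-e^{-\epsilon/10})\Pr(L>1.1\epsilon)=\exp\big(-(1.21/4+o(1))z^2\big).$$
In particular, $e^{-z^2/3}=o(\delta)$.

Fix a bin $c$, and use the detour $u\to c\to v$ for distinct $u,v\ne c$. For $v\ne v'$, under input $u$,
$$\Pr(A_{uv}\cap A_{uv'})\le\Pr(2Z_u-Z_v-Z_{v'}>2z)\le e^{-z^2/3}.$$
The same bound holds for $A_{uv}\cap A_{u'v}$ under input $c$, for $u\ne u'$. The number of events that occur is at most 1 plus the number of pairs that occur. Since $F_{u,c}\le r_u$ and $F_{c,v}\le r_c$, it follows that
$$\sum_v\int_{A_{uv}}F_{u,c}\le\tau+o(\delta),\qquad\sum_u\int_{A_{uv}}F_{c,v}\le\tau+o(\delta).$$
The error terms do not depend on the refinement.

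Integrate Lemma 2 with $s=2$ over $A_{uv}$ and average over the $(n-1)(n-2)$ pairs. This gives
$$\delta\le\Big(1-e^{-\epsilon}+\frac{2e^\epsilon}{n-2}\Big)\tau+o(\delta),$$
which proves (6). Finally, let $n\to\infty$. ∎

**Remark 4.** The Gaussian histogram has the same function $\epsilon\mapsto\delta_\epsilon$ as the scalar Gaussian Mechanism with the same σ and $\Delta=\sqrt2$. For large σ, the scalar mechanism has failure probability exactly $\delta_\epsilon$, by Theorem 1. For large $n$ as well, the histogram has failure probability close to $\delta_\epsilon/(1-e^{-\epsilon})$. The privacy curve of a mechanism therefore does not determine its failure probability.

## 5 Comparing thresholds

The table gives the factors of Theorem 3 at threshold ε. To reach the same factors, the standard bound (2) needs threshold $3\epsilon$ for the first row and $2\epsilon$ for the second.

| | ε = 0.1 | ε = 0.5 | ε = 1 | ε = 3 |
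|---|---|---|---|---|
| Addition | 5.517 | 1.582 | 1.157 | 1.002 |
| Replacement | 10.508 | 2.541 | 1.582 | 1.052 |

The factors grow as $\epsilon\to0$, although the factor at $\epsilon=0$ is 1. We now determine what can be gained by allowing a higher threshold.

**Theorem 4 (arbitrary relations).** For $t\ge\epsilon>0$, put $\Lambda=t\log_2(2t/\epsilon)$. Then
$$\max\Big\{1,\frac1{12\Lambda}\Big\}\le\kappa_{\rm all}(\epsilon,t)\le2+\frac6\Lambda.$$
If $t/\epsilon\to\infty$ and $\Lambda\to0$, then $\Lambda\,\kappa_{\rm all}(\epsilon,t)\to1$.

We prove the two directions in separate lemmas. The upper bound mixes staircases whose step lengths double.

**Lemma 3.** Let $t>\epsilon$ and $g_j=2^j\epsilon$. For $j\ge0$ with $g_j<t$, put $w_j=e^{\epsilon-g_j}(e^{t-g_j}-1)$, and let $W=\sum_jw_j$. Then $\kappa_{\rm all}(\epsilon,t)\le1+1/W$.

*Proof.* Let $k_j=1$ on $(0,1]$ and $k_j=e^{-it}$ on $(e^{(i-1)g_j},e^{ig_j}]$ for $i\ge1$. This function is integrable because $g_j<t$. Draw $(j,V)$ with density $w_jk_j(v)/Z$, where the normalizing constant satisfies $Z\ge W$. Publish $j$ and $U=p_d(Y)V$.

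By Lemma 1, the loss exceeds $t$ exactly when multiplying $V$ by $e^L$ moves it at least two steps to the right. Given $Y$, the integral of $w_jk_j$ over this event has two parts. The interval $(0,1]$ contributes
$$w_j(1-e^{g_j-L})_+\le w_j(1-e^{\epsilon-L})_+.$$
The other steps contribute
$$w_j\sum_{i\ge1}e^{-i(t-g_j)}\big(1-\max\{e^{-g_j},e^{g_j-L}\}\big)_+=e^\epsilon\big(e^{-g_j}-e^{-\min\{L,\,2g_j\}}\big)_+.$$
Since $2g_j=g_{j+1}$, the last expressions telescope to at most $(1-e^{\epsilon-L})_+$. Averaging over $Y$ bounds the tail by $(W+1)\delta/Z$. ∎

For the lower bound we nest the detours. The resulting count over dyadic scales resembles the nonlocal approximation of total variation in [1], where staircases are also extremal.

**Lemma 4.** Let $d_0,\dots,d_\ell$ be databases, where $\ell=2^J$, and put $\alpha=1-e^{-t}$. For an interval $I=[i,i']$, write $F_I=F_{d_i,d_{i'}}$. Then, pointwise,
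$$(r_{d_0}-r_{d_\ell})_+\le\alpha r_{d_0}+\alpha\sum_{|I|\ge2}F_I+\sum_{|I|=1}F_I,$$
where the sums run over the dyadic subintervals of $[0,\ell]$.

*Proof.* We prove by induction on $J$ the stronger statement in which $r_{d_0}$, outside the sums, is replaced by any $x\in[0,r_{d_0}]$.

If $F_{[0,\ell]}=0$, then $r_{d_\ell}\ge e^{-t}x$, which suffices. Otherwise $F_{[0,\ell]}\ge x$, and this settles the case $J=0$. For $J\ge1$, put $x'=\min\{x,r_{d_{\ell/2}}\}$. Then
$$(x-r_{d_\ell})_+\le(x-r_{d_{\ell/2}})_++(x'-r_{d_\ell})_+.$$
Apply the induction hypothesis to both halves, and use $\alpha x'\le\alpha F_{[0,\ell]}$. ∎

**Lemma 5.** For $J\ge1$ and $A=2^J\epsilon/t$,
$$\kappa_{\rm all}(\epsilon,t)\ge\frac{1-At/4-2/A}{tJ}.$$

*Proof.* Assume the numerator is positive. Put $\ell=2^J$, and take a prime $n\ge\ell$ and a large even $N$.

*The relation.* Databases are vectors over $\mathbb Z_N$ with coordinates in $\{0,\dots,\ell-1\}\times\mathbb F_n$. A *line* is a set $\{(i,bi+b'):0\le i<\ell\}$ with $b,b'\in\mathbb F_n$. There are $n^2$ lines, and two distinct lines share at most one coordinate.

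A *label* consists of a line and a row of the $\ell\times\ell$ Walsh–Hadamard matrix. We identify the label with the vector $w$ obtained by placing that row on the line, with zeros elsewhere.

A *move of level $j$* is the restriction of $\pm w$, for some label $w$, to a dyadic block of $2^j$ consecutive values of $i$. Two databases are neighbors if their difference is a move. There are $2\ell n$ moves of level 0. On a fixed line and block of level $j\ge1$, the restrictions form $2^j$ orthogonal vectors up to sign. Hence there are $2\ell n^2$ moves of each level $j\ge1$.

*The mechanism.* Choose a uniform label $w$ and output
$$(w,\ \langle w,d\rangle+X\bmod N),$$
where $\Pr(X=x)\propto e^{-\epsilon|x|}$ for $-N/2\le x<N/2$.

As $N\to\infty$, we have $\Pr(X=0)\to\tanh(\epsilon/2)<\epsilon/2$. For large $N$, a shift by $s$ therefore changes the law of $X$ by at most $|s|\epsilon/2$ in total variation. Let $D$ be the total variation distance for a shift by $\ell$. Summing the limiting geometric probabilities gives $D\to1-e^{-\epsilon\ell/2}$.

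If $v$ has level 0, or $v$ and $w$ lie on different lines, then $|\langle w,v\rangle|\le1$. Such a label contributes nothing to $\delta_\epsilon$. For a move $v$ of level $j\ge1$, a fraction $2^{-j}$ of the labels on its line have $|\langle w,v\rangle|=2^j$, and the others are orthogonal to $v$. The mechanism is thus $(\epsilon,\delta)$-differentially private with
$$\delta=n^{-2}\,2^{-j}\,2^j\epsilon/2=\epsilon/(2n^2).$$

*The bound.* For each label $w$, consider the paths from $d$ to $d+w$ and from $d$ to $d-w$ that change the coordinates in order of $i$. Every dyadic interval of either path is a move. Apply Lemma 4 to each path and integrate over the event that the label is $w$. Since $Y$ is part of the refined output, the left side is at least $D$ times the probability of that label.

Now average over $d$, and sum over the labels and both signs. A given move occurs at most once among the two paths of a label, and different labels give disjoint events. Each move therefore contributes at most τ in total. Consequently
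$$2D\le2\alpha+2\alpha J\ell n^2\tau+2\ell n\tau.$$
Letting $N\to\infty$ and then $n\to\infty$ yields
$$\kappa_{\rm all}(\epsilon,t)\ge\frac{2(1-e^{-\epsilon\ell/2}-\alpha)}{\epsilon\ell\,\alpha J}.$$
The claim follows from $\epsilon\ell=At$, $\alpha\le t$ and $1-e^{-x}\ge x-x^2/2$. ∎

*Proof of Theorem 4.* Write $C=t/\epsilon$. If $C<2$, Theorem 2 gives $\kappa_{\rm all}\le1+1/\epsilon\le1+4/\Lambda$.

If $C\ge2$, there are $\lfloor\log_2C\rfloor\ge\frac13\log_2(2C)$ indices with $g_j\le t/2$. Each has $w_j\ge1-e^{-t/2}$. Lemma 3 gives
$$\kappa_{\rm all}\le1+\frac{1+2/t}{\lfloor\log_2C\rfloor}\le2+\frac6\Lambda.$$

For $t>1/8$, the lower bound follows from $\kappa_{\rm all}\ge1$. For $t\le1/8$, choose $J$ with $4\le A<8$. The numerator in Lemma 5 is then at least $1/4$, and $J\le3\log_2(2C)$.

For the limit, note that $\Lambda\to0$ implies $t\to0$. The inequality $w_j\ge e^{-t}(t-g_j)$ gives $W\ge e^{-t}t(\log_2C-2)$, so $\limsup\Lambda\kappa_{\rm all}\le1$. Conversely, fix $A_0\ge4$ and choose $J$ with $A_0\le A<2A_0$. Lemma 5 gives $\liminf\Lambda\kappa_{\rm all}\ge1-2/A_0$. Let $A_0\to\infty$. ∎

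Lemma 5 uses a specially constructed relation. The next result shows that multiplying ε and δ by constants is insufficient for the standard relations too.

**Theorem 5 (standard relations).** For $t\ge\epsilon>0$, both $\kappa_{\rm add}(\epsilon,t)$ and $\kappa_{\rm rep}(\epsilon,t)$ are at least $\epsilon/(600t^2)$. In particular, for every fixed $C\ge1$, both factors at $t=C\epsilon$ tend to infinity as $\epsilon\to0$.

*Proof.* We may assume $13t^2\le\epsilon$, since otherwise the bound is below 1. Let $\ell=\lceil12t/\epsilon\rceil$, so that $\ell\epsilon\le\ell t\le1$.

Use databases $(z,x)\in\{0,1\}^\ell\times\{0,1\}^n$. Under addition, the bits indicate the presence of record values. Under replacement, they are the records. For $1\le i\le n$, return $y_i$ with probability
$$m\exp\Big(\epsilon x_i\sum_jz_j\Big),$$
and put the remaining probability on one further output. For small $m$, this is $(\epsilon,\delta)$-differentially private with $\delta=m(e^{\ell\epsilon}-1)$.

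Fix $i$ and $x$ with $x_i=0$. Form two rails, at $x$ and at $x+e_i$, by changing $z$ from $\mathbf 0$ to $\mathbf 1$ in a fixed order. Join their ends by the two rungs that flip $x_i$. Let $S$ and $T$ be the sums of $F$ over the rail edges and the rungs, respectively, in both directions. Put
$$D=r_{(\mathbf 1,x+e_i)}-r_{(\mathbf 1,x)}-r_{(\mathbf 0,x+e_i)}+r_{(\mathbf 0,x)}.$$
Its integral over $\{Y=y_i\}$ is δ.

If $T=0$, then $D$ is at most $t$ times the sum $H$ of the four corner densities.

If $T>0$, let $Q$ be the largest density on the rails. Summing differences along the rails gives $D\le2\ell tQ+S$. Walk along a rail from the maximum to a failing rung. Until a failing edge is met, the density stays at least $e^{-\ell t}Q$. Hence $Q\le e(S+T)$.

In both cases,
$$D\le tH+2e\ell tT+7S.$$
Over $\{Y=y_i\}$, the integral of $tH$ is at most $6mt\le\delta/2$, and that of $T$ is at most $4\tau$. Averaged over $i$ and $x$, the integral of $S$ is at most $4\ell\tau/n$, because the $n$ events are disjoint. Therefore
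$$\delta/2\le(8e\ell t+28\ell/n)\,\tau.$$
Let $n\to\infty$, and use $\ell\le13t/\epsilon$ and $208e<600$. ∎

## 6 Discussion

Bounding the tail of the privacy loss, as in [20], becomes an almost complete proof method once post-processing is allowed. It needs no increase in ε. The worst-case cost is the factor on δ in Theorem 3, which is below 1.16 under addition for every $\epsilon\ge1$. For the scalar noise of Theorem 1 there is no cost.

The results have three limits of interpretation. First, the tail bound concerns the extended output and need not hold after the additional value is discarded. Second, it holds for each pair of neighbors separately, so concerns about protecting many secrets at once [16] remain. Third, running the construction of Theorem 2 requires evaluating the mechanism's density at its own output, which may be expensive.

One quantitative question remains open here. For $t>\epsilon$, Theorem 4 settles the order of the factor over all relations, but we have not matched the bounds for addition or replacement. Their factors lie between $\max\{1,\epsilon/(600t^2)\}$ and $2+6/\Lambda$. For small ε, the least threshold at which these factors become bounded is therefore between the orders $\sqrt\epsilon$ and $1/\log(1/\epsilon)$. For arbitrary relations it has the latter order.
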